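\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathbb{C}}
\newcommand{\ts}{\theta_\star}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}
\DeclareMathOperator*{\ave}{ave}

\title{A Short Proof of Asymptotic Normality for\\
Kernel Score Calibration via Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic simulation model can be calibrated to output data by minimizing a
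kernel score. Su and Klabjan showed that the minimizer is asymptotically normal
even for an inexact model, whether the score is computed exactly or simulated.
Their proof relies on H\'ajek projections and on a strong law for generalized
U-statistics. We give a short, self-contained proof of their full theorem that
uses no result about U-statistics. We write the simulated score as an average
of integrals against products of independent empirical measures. The formula
for the variance of a sample mean then controls both its gradient and its
Hessian, and completing a square finishes the proof for both estimators at
once. The argument needs fewer assumptions and extends to stationary ergodic
data.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
Queues, inventories and epidemics are often studied through stochastic
simulation models whose inputs must be inferred from observed outputs. Such a
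model seldom has a usable likelihood. It is also typically \emph{inexact}: no
value of its parameter reproduces the law of the data. Kernel score
minimization suits this situation, because it requires only samples from the
model and aims at the best-fitting parameter.

Confidence sets for that parameter rest on a central limit theorem, which is
the main result of \citet[Theorem~2.4]{su2024}. The obstacle in its proof is
that the simulated score is a sum of dependent terms, since each simulation run
is compared with every other run and with every observation. We show that this
dependence can be handled with sample means alone.

\paragraph{Notation and Setting}
The data $X_1,\dots,X_m\in\R^d$ are i.i.d.\ with law $P_\star$. At the
parameter $\theta\in\Theta\subset\R^p$, the simulator returns
$G_\theta(Z_1),\dots,G_\theta(Z_n)$. Here $G_\theta:\mathcal Z\to\R^d$ is
measurable, and the $Z_j$ are i.i.d.\ with law $P$ and independent of the data.
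The empirical measures of the $X_i$ and of the $Z_j$ are $\hP_\star$ and $\hP$.
The variables $Z,Z'\sim P$ and $X\sim P_\star$ are independent generic draws.
We write $\mu f=\int f\,d\mu$, and $\Cov[\cdot]$ for a covariance matrix. The
norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and
$\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$ for a random vector $\xi$.

\paragraph{Contribution and Outline}
We prove the theorem of Su and Klabjan under its original hypotheses. The proof
contains one probabilistic estimate, which is the variance bound for a sample
mean applied in three variables in turn. It replaces the projection
calculations, the variance asymptotics of U-statistics and the strong law of
\citet{sen1977}. We compare values of the score instead of solving its
first-order condition, so we never differentiate an expectation or invert a
random matrix. The only limit theorem quoted for sums is the classical central
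limit theorem.

Section~\ref{sec:lit} discusses earlier proofs and the origin of our tools.
Section~\ref{sec:method} gives the product representation and states the
results, and Section~\ref{sec:conclusion} concludes. The complete proof of the
theorem is in Sections~\ref{proof:lemma} and~\ref{proof:main} of the
Supplementary Material.

\subsection{Literature Review}
\label{sec:lit}
Minimizing a kernel score is the same as minimizing the maximum mean
discrepancy (MMD). For exact models, \citet[Theorem~2]{briol2019} prove
asymptotic normality by a mean value expansion of the gradient followed by
H\'ajek projection. \citet{su2024} carry this scheme over to inexact models.
These two proofs are the closest to our subject. When there is no simulation
error, \citet[Theorem~12]{oates2022} treats misspecified models through limit
theorems for V-statistics, and \citet{cherief2025} treat missing data as an
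M-estimation problem. \citet{alquier2026} obtain asymptotic normality of
simulated MMD estimators for $\beta$-mixing time series. They also allow
dependent simulation runs, which we do not.

The tools we combine are classical. The linear approximation of a U-statistic
is due to \citet{hoeffding1948}, and its two-sample version to
\citet{lehmann1951}. Our Lemma~\ref{lem:product} rederives it. Expanding in the
difference between an empirical measure and its mean goes back to
\citet{vonmises1947}. Averaging over splits of a sample is a standard
decoupling device \citep[Section~6.1]{vershynin2018}. In particular,
\citet{ritzwoller2024} use products of disjoint random cells of one sample in
their linearization of high-dimensional U-statistics. Locating a minimizer by
completing a square follows \citet[Chapter~VII]{pollard1984}, and
\citet{sherman1993} applies that method to a U-statistic criterion. Our
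contribution is the short proof that these tools give together, and the weaker
hypotheses it permits.

\section{METHODOLOGY}
\label{sec:method}
\subsection{Setting and Formal Model}
\label{sec:setting}
\paragraph{Kernel Scores and Estimators}
Let $k$ be a symmetric measurable kernel on $\R^d$, and put
\begin{gather*}
a_\theta(z,z')=k(G_\theta(z),G_\theta(z')),\qquad
b_\theta(z,x)=k(G_\theta(z),x),\\
\ell_\theta(z,z',x)=a_\theta(z,z')-2b_\theta(z,x).
\end{gather*}
As the definition of the score requires, $a_\theta(Z,Z')$ and $b_\theta(Z,X)$
are integrable. The \emph{optimal simulation parameter} $\ts$ minimizes
$L(\theta)=\E\,\ell_\theta(Z,Z',X)$ over $\Theta$. The \emph{kernel optimum
score estimator} $\hth_m$ and the \emph{kernel simulated score estimator}
$\hth_{m,n}$ are measurable minimizers of, respectively,
\begin{align*}
L_m(\theta)&=\E\,a_\theta(Z,Z')-\frac2m\sum_{i=1}^m\E_Z\,b_\theta(Z,X_i),\\
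\widehat L_{m,n}(\theta)&=\frac1{n(n-1)}\sum_{j\ne l}a_\theta(Z_j,Z_l)
-\frac2{mn}\sum_{i=1}^m\sum_{j=1}^n b_\theta(Z_j,X_i).
\end{align*}

\paragraph{Product Representation}
Let $\hP_I$ be the empirical measure of $(Z_j)_{j\in I}$, and let $\ave_I$ be
the average over all $I\subset\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$. Then
\begin{equation}
\label{eq:split}
\ave_I\,\hP_I\otimes\hP_{I^c}=\frac1{n(n-1)}\sum_{j\ne l}\delta_{(Z_j,Z_l)},
\qquad \ave_I\,\hP_I=\ave_I\,\hP_{I^c}=\hP .
\end{equation}
Indeed, the first average has total mass one, involves only pairs $j\neq l$,
and by symmetry weights them equally. The other two follow from the same
symmetry. Define
\[
Q=\ave_I\,\hP_I\otimes\hP_{I^c}\otimes\hP_\star,\qquad
Q_\star=P\otimes P\otimes P_\star,\qquad r=\min(m,\lfloor n/2\rfloor).
\]
Then $\widehat L_{m,n}(\theta)=Q\ell_\theta$ and
$L(\theta)=Q_\star\ell_\theta$. For each $I$, the three factors in $Q$ are
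\emph{independent} empirical measures, each of at least $r$ points. In
particular,
\begin{equation}
\label{eq:unbiased}
\E\,Qf=Q_\star f\qquad\text{for measurable }f\ge0 .
\end{equation}

We also allow $n=\infty$, meaning that $\hP_I$, $\hP_{I^c}$ and $\hP$ are all
replaced by $P$ and that $r=m$. In this case $Q\ell_\theta=L_m(\theta)$, so we
set $\hth_{m,\infty}=\hth_m$. Each estimator is now a minimizer of
$Q\ell_\theta$.

\subsection{Asymptotic Normality under Model Inexactness}
\label{sec:normality}
The following conditions are those of \citet[Assumption~2.3]{su2024}, in the
same order. Gradients $\nabla$ and Hessians $\nabla^2$ are taken in $\theta$.

\begin{assumption}
\label{ass:main}
The point $\ts$ has an open convex neighborhood $\mathcal N\subset\Theta$ for
which the following hold, with $a_\theta=a_\theta(Z,Z')$ and
$b_\theta=b_\theta(Z,X)$.
\begin{enumerate}
\item $\sup_{\theta\in\mathcal N}\|\nabla a_\theta\|$ and
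$\sup_{\theta\in\mathcal N}\|\nabla b_\theta\|$ are integrable.
\item $\nabla a_{\ts}$ and $\nabla b_{\ts}$ are square integrable.
\item $\nabla^2a_{\ts}$ is integrable, and $\E[|w|\log^+|w|]<\infty$ for each
entry $w$ of $\nabla^2b_{\ts}$.
\item Almost surely, $\nabla a_\theta$ and $\nabla b_\theta$ are differentiable
on $\mathcal N$.
\item $\nabla^2a_\theta$ and $\nabla^2b_\theta$ are continuous at $\ts$,
uniformly over the values of $(Z,Z',X)$ outside a null set.
\item $H=\E\nabla^2a_{\ts}-2\E\nabla^2b_{\ts}$ is positive definite.
\end{enumerate}
\end{assumption}

Condition~5 spells out ``uniformly continuous at $\ts$'' in the sense used in
the original proof \citep[Section~A.9]{su2024}. Set
\[
h(z)=\E\nabla a_{\ts}(z,Z'),\qquad
g_{0,1}(z)=2\E\nabla b_{\ts}(z,X),\qquad
g_{1,0}(x)=2\E\nabla b_{\ts}(Z,x).
\]

\begin{theorem}[Asymptotic Normality; \citealp{su2024}]
\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $m,n\to\infty$ with
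$n/(m+n)\to\lambda\in(0,1)$. If $\hth_m$ and $\hth_{m,n}$ converge to $\ts$
almost surely, then
\[
\sqrt m\,(\hth_m-\ts)\tod N(0,H^{-1}\Sigma H^{-1}),\qquad
\sqrt{m+n}\,(\hth_{m,n}-\ts)\tod N(0,H^{-1}\Sigma_\lambda H^{-1}),
\]
where
\[
\Sigma=\Cov[g_{1,0}(X)],\qquad
\Sigma_\lambda=\frac{\Cov[2h(Z)-g_{0,1}(Z)]}{\lambda}+\frac{\Sigma}{1-\lambda}.
\]
\end{theorem}

The proof, in Section~\ref{proof:main}, applies part~(a) of the next lemma to
the gradient of $\ell_\theta$ and part~(b) to its Hessian. For a vector- or
matrix-valued function $f(z,z',x)$, write $\|f\|_2=(Q_\star\|f\|^2)^{1/2}$ and
\[
f_1(z)=\E f(z,Z',X),\qquad f_2(z)=\E f(Z,z,X),\qquad f_3(x)=\E f(Z,Z',x).
\]

\begin{lemma}[Product Expansion]
\label{lem:product}
Let $m\ge1$ and $2\le n\le\infty$.
\begin{enumerate}
\item[(a)] If $\|f\|_2<\infty$, then $\|Qf-Q_\star f\|_2\le7\|f\|_2/\sqrt r$ and
\[
Qf-Q_\star f=(\hP-P)(f_1+f_2)+(\hP_\star-P_\star)f_3+R,
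\qquad \|R\|_2\le4\|f\|_2/r.
\]
\item[(b)] If $Q_\star\|f\|<\infty$, then $\E\|Qf-Q_\star f\|\to0$ as
$r\to\infty$.
\end{enumerate}
\end{lemma}

The lemma is proved in Section~\ref{proof:lemma} by multiplying out the three
factors of $Q$.

\subsection{Weaker Conditions and Dependent Data}
\label{sec:extension}
\citet{su2024} close with two goals: to simplify their assumptions and to go
beyond i.i.d.\ data. In both cases they identify the law of large numbers for
generalized U-statistics as an obstacle. Our proof does not quote that law, and
small changes to it give the following.

\begin{proposition}
\label{prop:extension}
Theorem~\ref{thm:main} remains true after any or all of these changes.
\begin{enumerate}
\item[(i)] Condition~1 and the logarithmic factor in Condition~3 are deleted,
and the estimators converge to $\ts$ only in probability.
\item[(ii)] In place of Condition~5, the two Hessians are almost surely
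continuous at $\ts$, and their norms are bounded on $\mathcal N$ by an
integrable function of $(Z,Z',X)$.
\item[(iii)] The sequence $(X_i)$ is stationary and ergodic with marginal
$P_\star$, is independent of $(Z_j)$, and satisfies
$\sqrt m\,(\hP_\star-P_\star)g_{1,0}\tod N(0,\Gamma)$. The matrix $\Gamma$ then
replaces $\Sigma$ in both limits.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{proof:extension}. Part~(iii) reduces the dependent
case to a central limit theorem for a single sample mean.

\section{CONCLUSION}
\label{sec:conclusion}
Averaging over half-splits turns the simulated kernel score into an integral
against independent empirical measures. Asymptotic normality under model
inexactness then follows from the variance of a sample mean, Taylor's formula
and the classical central limit theorem. As in the original theorem,
consistency is a hypothesis, and the loss must be twice differentiable along
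each simulation run. Simulators that are smooth only after taking expectations
would need a further argument.

\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Known Results}
\label{sec:known}
Besides basic integration theory and Slutsky's lemma, we use the following
textbook facts. For the probabilistic ones, see \citet{kallenberg2002}.

\paragraph{Sample Means}
Let $\bar\xi$ be the mean of $q$ i.i.d.\ copies of a square integrable vector
$\xi$. Then $\E\|\bar\xi-\E\xi\|^2\le\E\|\xi\|^2/q$, and
$\sqrt q\,(\bar\xi-\E\xi)\tod N(0,\Cov[\xi])$ as $q\to\infty$.

\paragraph{Taylor's Formula}
If a real function $\varphi$ is twice differentiable on $[0,1]$, then
$\varphi(1)=\varphi(0)+\varphi'(0)+\frac12\varphi''(s)$ for some $s\in(0,1)$.

\paragraph{Mean Ergodic Theorem}
If $(X_i)$ is stationary and ergodic and $\phi(X_1)$ is square integrable, then
$m^{-1}\sum_{i\le m}\phi(X_i)\to\E\phi(X_1)$ in $L^2$. This is needed only for
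Proposition~\ref{prop:extension}(iii).

\subsection{Product Expansion versus Projection}
\label{sec:versus}
Table~\ref{tab:compare} shows what becomes of each step of the original proof.
That proof could also be shortened by quoting the central limit theorem and the
law of large numbers for two-sample U-statistics, but the work would then lie
in the quoted theorems. Section~\ref{proof:lemma} proves all that is needed
from both. It computes no covariance between summands and counts no overlapping
indices.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\vspace{1ex}
\small
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.30\textwidth}}
\toprule
Step & \citet[Section~A.9]{su2024} & This paper\\
\midrule
Gradient & Two H\'ajek projections, variance limits from
\citet[Theorem~12.6]{vdv1998}, and a covariance calculation
& Inequality~\eqref{eq:chain}\\[1ex]
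Hessian & Strong law of \citet{sen1977} under an $L\log L$ condition
& The same inequality, after truncation\\[1ex]
Centering & Differentiation under the integral sign
& Taylor bound~\eqref{eq:taylor}\\[1ex]
Linearization & Mean value expansion of the gradient and inversion of a random
Hessian & The same bound, at two points\\[1ex]
Estimator $\hth_m$ & By analogy & The case $n=\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:product}}
\label{proof:lemma}
\begin{proof}
(a) Fix $I$. Write the three measures $\hP_I,\hP_{I^c},\hP_\star$ as
$\mu_s+D_s$ for $s=1,2,3$, where $(\mu_1,\mu_2,\mu_3)=(P,P,P_\star)$. Their
product is a sum of eight terms $\nu_1\otimes\nu_2\otimes\nu_3$ with
$\nu_s\in\{\mu_s,D_s\}$. Each term integrates $f$ almost surely, because its
total variation measure has expectation at most $8Q_\star$.

Put $c_s=1$ if $\nu_s=\mu_s$ and $c_s=1/r$ if $\nu_s=D_s$. For any fixed
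$\mu_s$-integrable $\phi$,
\[
\E\|\nu_s\phi\|^2\le c_s\,\mu_s\|\phi\|^2 .
\]
This is Jensen's inequality in the first case and the variance bound for a
sample mean in the second. (When $n=\infty$, $D_1=D_2=0$ satisfy it trivially.)
Since the $\nu_s$ are independent, we can apply it to each in turn,
conditionally on the later ones:
\begin{equation}
\label{eq:chain}
\begin{aligned}
\E\|(\nu_1\otimes\nu_2\otimes\nu_3)f\|^2
&\le c_1\int\E\|(\nu_2\otimes\nu_3)f(z,\cdot,\cdot)\|^2\,P(dz)\\
&\le c_1c_2\iint\E\|\nu_3f(z,z',\cdot)\|^2\,P(dz)\,P(dz')
\;\le\; c_1c_2c_3\|f\|_2^2 .
\end{aligned}
\end{equation}
The term containing no $D_s$ gives $Q_\star f$. The three terms containing
exactly one give $D_1f_1$, $D_2f_2$ and $D_3f_3$, each of $L^2$ norm at most
$\|f\|_2/\sqrt r$. Each of the other four has norm at most $\|f\|_2/r$. Now
average over $I$. By~\eqref{eq:split}, both $D_1$ and $D_2$ average to $\hP-P$,
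and the triangle inequality gives both bounds.

(b) Apply (a) to the bounded function $f^K=f\,\mathbf 1\{\|f\|\le K\}$,
and~\eqref{eq:unbiased} to $\|f-f^K\|$:
\[
\E\|Qf-Q_\star f\|\le 7K/\sqrt r+2Q_\star\|f-f^K\|.
\]
Let $r\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}
\begin{proof}
We treat finite $n$ and $n=\infty$ together. In both cases $r\to\infty$. Let
$v=\nabla\ell_{\ts}$ and $W=\nabla^2\ell_{\ts}$. By Conditions~2 and~3, $v$ is
square integrable and $W$ is integrable, with $Q_\star W=H$.

\emph{Step 1: expand the loss.}
By Conditions~4 and~5 and Taylor's formula, there is a nonrandom nondecreasing
function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that
\begin{equation}
\label{eq:taylor}
\bigl|\ell_{\ts+t}-\ell_{\ts}-t^\top v-\tfrac12t^\top Wt\bigr|
\le\tfrac12\,\omega(\|t\|)\,\|t\|^2
\end{equation}
for all $t$ in a fixed ball $B$ centered at $0$. This holds outside a single
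$Q_\star$-null set, which by~\eqref{eq:unbiased} is almost surely $Q$-null.
Integrating~\eqref{eq:taylor} against $Q_\star$ gives
$0\le L(\ts+t)-L(\ts)=t^\top Q_\star v+O(\|t\|^2)$, which forces
$Q_\star v=0$. Lemma~\ref{lem:product} therefore yields
\[
u:=-H^{-1}Qv=O_p(r^{-1/2}),\qquad QW-H=o_p(1).
\]

\emph{Step 2: complete the square.}
The vector $\hat t=\hth_{m,n}-\ts$ minimizes
$F(t)=2Q\ell_{\ts+t}-2Q\ell_{\ts}+u^\top Hu$.
Integrating~\eqref{eq:taylor} against $Q$ and using $Qv=-Hu$, we get
\[
\bigl|F(t)-(t-u)^\top H(t-u)\bigr|
\le\bigl(\|QW-H\|+\omega(\|t\|)\bigr)\|t\|^2,\qquad t\in B.
\]
Both $\hat t$ and $u$ are $o_p(1)$. So they lie in $B$ with probability tending
to one, and
$\varepsilon:=\|QW-H\|+\omega(\max(\|\hat t\|,\|u\|))=o_p(1)$. Let $\kappa>0$
be the least eigenvalue of $H$. When $\hat t,u\in B$, the inequality
$F(\hat t)\le F(u)$ gives
\[
\kappa\|\hat t-u\|^2\le\varepsilon\bigl(\|\hat t\|^2+\|u\|^2\bigr)
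\le2\varepsilon\|\hat t-u\|^2+3\varepsilon\|u\|^2 .
\]
If also $\varepsilon\le\kappa/4$, then
$\|\hat t-u\|^2\le6\varepsilon\|u\|^2/\kappa$. Hence
$\hat t=-H^{-1}Qv+o_p(r^{-1/2})$.

\emph{Step 3: identify the limit.}
We have $v_1=h-g_{0,1}$. Up to additive constants, $v_3=-g_{1,0}$ and, since
$k$ is symmetric, $v_2=h$. These functions are square integrable by Jensen's
inequality. Constants vanish under $\hP-P$ and $\hP_\star-P_\star$, so
Lemma~\ref{lem:product}(a) gives
\begin{equation}
\label{eq:linear}
Qv=(\hP-P)(2h-g_{0,1})-(\hP_\star-P_\star)g_{1,0}+o_p(r^{-1/2}).
\end{equation}
If $n=\infty$, the first term is zero and $r=m$, so the central limit theorem
gives $\sqrt m\,Qv\tod N(0,\Sigma)$. If $n/(m+n)\to\lambda\in(0,1)$, the first
two terms are independent centered sample means of sizes $n$ and $m$, and
$(m+n)/r$ is bounded. Thus $\sqrt{m+n}\,Qv\tod N(0,\Sigma_\lambda)$. Step~2 and
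Slutsky's lemma turn these two limits into the two assertions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extension}}
\label{proof:extension}
\begin{proof}
The three changes affect different parts of the proof, so they can be made
together.

(i) The proof above used neither Condition~1 nor the logarithmic factor. It
used consistency only in the form $\hat t=o_p(1)$.

(ii) For small $\delta>0$, let $\omega_\delta(z,z',x)$ be the supremum over
$0<\|t\|<\delta$ of $2/\|t\|^2$ times the left side of~\eqref{eq:taylor}. It is
measurable, since by continuity rational $t$ suffice. Taylor's formula and
dominated convergence give $Q_\star\omega_\delta<\infty$ and
$Q_\star\omega_\delta\to0$ as $\delta\to0$. The first fact is enough for
Step~1. Since $\hat t$ and $u$ are $o_p(1)$, there are constants
$\delta=\delta_{m,n}\to0$ such that $\max(\|\hat t\|,\|u\|)<\delta$ with
probability tending to one. Step~2 then holds with
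$\varepsilon=\|QW-H\|+Q\omega_\delta$, which is $o_p(1)$ because
$\E\,Q\omega_\delta=Q_\star\omega_\delta\to0$.

(iii) The three factors of $Q$ remain independent, and~\eqref{eq:unbiased}
still holds. Independence among the $X_i$ was used only in the last inequality
of~\eqref{eq:chain} and in the central limit theorem for $g_{1,0}$, which is
now assumed. For $\|f\|_2<\infty$, put
\[
\eta_m^2=\iint\E\|D_3f(z,z',\cdot)\|^2\,P(dz)\,P(dz').
\]
The integrand tends to zero almost everywhere by the mean ergodic theorem. By
Jensen's inequality it is at most $P_\star\|f(z,z',\cdot)\|^2$, so
$\eta_m\to0$ by dominated convergence. Stop~\eqref{eq:chain} before its last
inequality. This bounds $\|D_3f_3\|_2$ by $\eta_m$, and the norm of each of the
other three terms containing $D_3$ by $\eta_m/\sqrt r$. Therefore
\[
\|R\|_2\le\|f\|_2/r+3\eta_m/\sqrt r=o(r^{-1/2}),\qquad
\|Qf-Q_\star f\|_2\to0 .
\]
The second statement gives Lemma~\ref{lem:product}(b) by the same truncation.
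The first gives~\eqref{eq:linear}, and with it $u=O_p(r^{-1/2})$ by the assumed
central limit theorem. Steps~2 and~3 now apply with $\Gamma$ in place of
$\Sigma$.
\end{proof}

\end{document}
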